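# A Log-Log Law for Selection after Backprompting under Gaussian Task Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Menet et al. (2026) model backprompting as Thompson sampling on a reward with an unobservable component. Their regret bound contains a constant per-round term, the irreducible regret, which can be far larger than the regret $\Delta_*$ that no method can avoid. We determine how much of the difference is removed by selecting among $M$ generated candidates. We assume an exact Thompson sampler on $N$ actions, and a hidden reward that is Gaussian with arbitrary covariance and independent of the observable reward. As $N,M\to\infty$, the worst-case ratio between the regret of optimal selection and $\Delta_*$ is asymptotic to $1/(1-\sqrt{1-\theta})$, where $\theta=\min\{1,\log\log M/\log N\}$. For polynomial budgets this is $(2+o(1))\log N/\log\log M$, and guaranteeing a ratio of two takes $\exp(N^{3/4+o(1)})$ generations. We also determine the ratio up to universal constants for every $M\ge2$ and every covariance rank. The lower bounds hold for all adaptive agents that submit a generated action. The matching upper bound rests on a new lower-tail inequality for maxima of arbitrarily correlated Gaussians.

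## 1 Introduction

Code assistants use an execution environment in two ways. They feed test results back into the prompt (backprompting), and they choose among finished candidates (selection). Menet et al. (2026) analyze backprompting as Thompson sampling on a reward $r=r_{obs}+r_{hid}$, of which execution reveals only $r_{obs}$. Their Corollary 4.2 bounds the cumulative regret by a learning term plus $T\Delta$. They call $\Delta$ the irreducible regret and attribute it to ambiguity in the task description.

However, $\Delta$ is the regret of one particular policy, namely a Thompson sampler that knows $r_{obs}$. The best policy with the same knowledge has regret $\Delta_*\le\Delta$. Selection can recover part of the difference, and their Appendix C.5 reports that it does improve on backprompting in experiments. This leaves open how far the term $\Delta$ can be lowered with a given generator and budget.

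We answer this question, in the worst case, for Gaussian $r_{hid}$ independent of $r_{obs}$. Our contributions are:

(1) We determine the worst-case ratio to $\Delta_*$ of the best of $M$ converged Thompson samples (Theorem 3.2). We give its order for every number of actions, covariance rank and budget $M\ge2$, and its exact asymptotics when the rank is unrestricted.

(2) We prove a lower bound on the lower tail of the maximum of $N$ centered Gaussians, with no condition on variances or correlations (Theorem 3.4). Its exponent is attained by independent coordinates.

(3) We show that no adaptive agent that submits a generated action improves the ratio (Theorem 4.1). Ordinary backprompting followed by selection attains it asymptotically, up to a learning term (Theorem 4.2).

## 2 Preliminaries

**Notation.** Logarithms are natural. The letter $C$ denotes universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Ties are broken by a fixed order.

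**Problem setting.** There are at most $N\ge2$ actions, such as code–test pairs. As in Theorem 4.1 of Menet et al. (2026), the reward is $r=r_{obs}+r_{hid}$ with independent, integrable components. We center $r_{hid}$ by absorbing its mean into $r_{obs}$. Let $x^*=\arg\max_x r(x)$. The *regret* of a random action $x$ is $\mathbb E[r(x^*)-r(x)]$. An *$(N,D)$-instance* is such a model in which $r_{hid}$ is Gaussian with covariance of rank at most $D$. The law of $r_{obs}$ is arbitrary.

**Environment feedback.** Executing $x$ reveals $r_{obs}(x)$. Given a history $\mathcal H$ of executions, the *generator* returns a fresh draw from $\mathbb P[x^*\mid\mathcal H]$. Backprompting draws $x_n\sim\mathbb P[x^*\mid\mathcal H_n]$ and executes it in every round $n$. The *converged* generator draws $x^*_{obs}\sim\mathbb P[x^*\mid r_{obs}]$. Define

$$\Delta:=\mathbb E[r(x^*)-r(x^*_{obs})],\qquad \Delta_*:=\mathbb E\max_x r(x)-\mathbb E\max_x r_{obs}(x).$$

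**Proposition 2.1 (Two floors).** *Any action chosen from $r_{obs}$ and independent randomness has regret at least $\Delta_*$, and $\arg\max r_{obs}$ attains this value. Every round of backprompting has regret at least $\Delta$.*

All proofs are in Appendix C.

## 3 Selection after convergence

We first remove learning from the problem by giving the generator all of $r_{obs}$. The optimal selection rule then keeps the candidate with the largest observable reward.

**Definition 3.1 (Selection ratio).** Let $x^{(1)},\dots,x^{(M)}$ be conditionally independent draws from the converged generator, and set

$$\Delta_M:=\mathbb E\max_x r(x)-\mathbb E\max_{i\le M}r_{obs}(x^{(i)}).$$

Let $\rho(N,D,M)$ be the supremum of $\Delta_M/\Delta_*$ over $(N,D)$-instances with $\Delta_*>0$. For unrestricted rank, write $\rho(N,M):=\rho(N,N,M)$.

Thus $\Delta=\Delta_1\ge\Delta_2\ge\dots\ge\Delta_*$.

### 3.1 The selection ratio obeys a log-log law

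**Theorem 3.2 (Selection ratio).**

(i) *For all $N\ge2$, $D\ge1$ and $M\ge2$,*

$$\rho(N,D,M)\asymp 1+\min\left\{\frac{\log N}{\log\log(16M)},\ \sqrt{\frac{D}{\log M}}\right\}.$$

(ii) *As $N,M\to\infty$ at arbitrary relative rates,*

$$\rho(N,M)=\frac{1+o(1)}{1-\sqrt{1-\theta}},\qquad \theta:=\min\left\{1,\frac{\log\log M}{\log N}\right\}.$$

(iii) *For all $N\ge2$ and $D\ge1$, $\rho(N,D,1)=\infty$.*

**Interpretation.** The irreducible regret can exceed $\Delta_*$ by an arbitrary factor. A second sample caps this factor at $O(\log N)$, but further samples help very slowly. When $\log\log M=o(\log N)$, part (ii) reads

$$\rho(N,M)=(2+o(1))\frac{\log N}{\log\log M}.$$

Squaring the budget adds only $\log 2$ to the denominator. For actions that are token strings, the numerator is proportional to their length. If the task description leaves only $D$ linear features unresolved, part (i) shows that $\exp(D)$ samples give a constant ratio.

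**Corollary 3.3 (Cost of a constant ratio).** *Fix $c>1$. As $N\to\infty$, the least $M$ with $\rho(N,M)\le c$ is $\exp\big(N^{(2c-1)/c^2+o(1)}\big)$.*

### 3.2 Correlated ambiguity is no worse than independent ambiguity

The hard instance for part (ii) has one action that passes its tests and $N-1$ decoys that fail them. The decoys have independent hidden rewards, and one of them is almost always slightly better than the passing action. The generator therefore almost always returns a decoy, although it cannot know which decoy is the good one.

For a matching upper bound, we must show that no covariance structure hides the passing action more effectively. Put

$$\ell:=\log N+\log\log N+7 .$$

**Theorem 3.4 (Lower tail of Gaussian maxima).** *Let $Y_1,\dots,Y_N$ be centered and jointly Gaussian, and let $S=\max\{0,Y_1,\dots,Y_N\}$. Suppose $\mathbb E\max\{1,S\}\le\mu$, and put $k=\ell(1-\mu^{-2})$. Then*

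$$\mathbb P[S\le1]\ \ge\ \exp\left(-(k+2)^C\,e^{k}\log(e\mu)\right).$$

*For fixed $\mu>1$ and $N\to\infty$, the bound is $\exp(-N^{1-\mu^{-2}+o(1)})$. Independent coordinates attain this exponent.*

The prefactor is polynomial in $k$ rather than in $\log N$. This matters because polynomial budgets $M$ correspond to $k=O(\log\log N)$.

## 4 Selection with feedback during generation

### 4.1 Adaptive agents cannot improve the ratio

An *agent with budget $T$* calls the generator at most $T$ times, on adaptively chosen histories of its own executions. It may execute any actions, and it must submit one of the generated actions.

**Theorem 4.1 (Lower bound for all agents).** *For every $c<\rho(N,D,T)$ there is an $(N,D)$-instance with deterministic $r_{obs}$ and $\Delta_*>0$ on which every agent with budget $T$ has regret at least $c\Delta_*$.*

Appendix C.3 extends the asymptotic bound, for $T=o(N)$, to black-box agents that make at most $T$ executions and may submit any action.

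### 4.2 Backprompting followed by selection attains the ratio

Following Menet et al. (2026), suppose that $r_{obs}(x)$ is $\sigma_n(x)$-subgaussian about its mean given $\mathcal H_n$. Let $\Gamma_T=\mathbb E\sum_{n\le T}\sigma_n^2(x_n)$.

**Theorem 4.2 (Regret after selection).** *Run backprompting for $T$ rounds and submit the action $\hat x_T$ with the largest observed reward. For every integer $1\le M\le T$, and without assuming that $r_{hid}$ is Gaussian,*

$$\mathbb E[r(x^*)-r(\hat x_T)]\le\Delta_M+\sqrt{8M\log(2eNM)\,\Gamma_T/T}.$$

**Interpretation.** Take $M=\lceil T^\alpha\rceil$ for a fixed $\alpha\in(0,1)$, and let $N,T\to\infty$. For Gaussian $r_{hid}$, Theorem 3.2(ii) gives $\Delta_M\le(1+o(1))\rho(N,T)\Delta_*$. The second term vanishes when $\Gamma_T\log(NT)=o(T^{1-\alpha})$. The instance of Theorem 4.1 has $\Gamma_T=0$, so no agent achieves an asymptotically smaller coefficient of $\Delta_*$.

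### 4.3 Changing the generator avoids the barrier

**Proposition 4.3 (Reweighted target).** *Let $0<\lambda<1$, and let $r_{hid}$ be any centered hidden reward independent of $r_{obs}$. One draw from the conditional law of $\arg\max(r_{obs}+\lambda r_{hid})$ given $r_{obs}$ has regret at most $\Delta_*/(1-\lambda)$.*

**Interpretation.** A converged generator that imitates the maximizer of $r+r_{obs}$ has ratio at most two with one sample. By Corollary 3.3, one that imitates the maximizer of $r$ needs $\exp(N^{3/4+o(1)})$ samples for the same guarantee.

## 5 Conclusion

The irreducible regret of backprompting combines the cost of ambiguity with the cost of sampling from the posterior of the optimum. Under independent Gaussian ambiguity, we determined the worst-case rate at which selection removes the second cost. In high dimension this rate is doubly logarithmic in the number of generations, and adaptive use of execution feedback does not improve it.

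## References

- Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*.
- De, A., Nadimpalli, S. and Servedio, R. (2023). Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.
- Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A. and Foster, D. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.
- Klartag, B. and Vershynin, R. (2007). Small ball probability and Dvoretzky's theorem. *Israel J. Math.*
- Lopes, M. and Yao, J. (2018). A sharp lower-tail bound for Gaussian maxima with application to bootstrap methods in high dimensions. arXiv:1809.08539.
- Menet, N., Hersche, M., Krause, A. and Rahimi, A. (2026). A theoretical analysis of test-driven code generation. arXiv:2602.06098.
- Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*
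- Mourtada, J. (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.
- Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- Paouris, G., Tikhomirov, K. and Valettas, P. (2019). Hypercontractivity, and lower deviation estimates in normed spaces. arXiv:1906.03208.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Schechtman, G. (2007). The random version of Dvoretzky's theorem in $\ell_\infty^n$. *Geometric Aspects of Functional Analysis*.
- Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Sriraman, V. and Block, A. (2026). Revisiting the (sub)optimality of Best-of-N for inference-time alignment. arXiv:2603.05739.
- Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

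## A Limitations

Our results are worst-case statements about an exact Thompson sampler, and we make no empirical claim about language models. Corollary 3.3 counts generator calls. An agent able to execute all $N$ actions and submit any of them attains $\Delta_*$ directly.

Menet et al. (2026) also consider a binary model in which exactly one class of programs is correct. That model is not Gaussian, and its ratio is at most two. Indeed, class probabilities $p_i$ satisfy $1-\sum_i p_i^2\le2(1-\max_i p_i)$, as in Cover and Hart (1967).

## B Related work

**Thompson sampling.** The closest work is Menet et al. (2026), whose model we adopt. Their analysis builds on Russo and Van Roy (2014) and does not compare $\Delta$ with $\Delta_*$. Sellke and Valiant (2026) compare Thompson sampling with the optimal policy, counting mistakes on independent arms. We measure reward regret, allow arbitrary correlation, and vary the selection budget.

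**Best-of-$M$ selection.** Huang et al. (2025) and Sriraman and Block (2026) give upper and lower bounds in terms of how well a base policy covers good responses. Coverage is a parameter in those results. Here the base policy is the law of the optimum, and the main task is to determine how poor its coverage can be.

**Gaussian maxima.** Building on Nazarov (2003), De et al. (2023) and Vijaykumar (2026) show that $\mathbb P[S\le\lambda]$ changes at rate $O(\log N)$ in $\log\lambda$. These additive estimates give no lower bound on the lower tail beyond dilations of $1+O(1/\log N)$.

Doubly exponential lower tails are known for independent coordinates (Schechtman, 2007; Klartag and Vershynin, 2007). Lopes and Yao (2018) and Paouris et al. (2019) prove *upper* bounds on lower tails, under correlation conditions or in suitable positions. Mourtada (2026) characterizes small-ball probabilities of symmetric convex sets through local widths and entropy, up to constant dilations. We need a lower bound at dilation $1+o(1)$, without symmetry. To our knowledge, Theorem 3.4 is new.

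**Borrowed ideas.** Computing the expected codimension of a nearest face by integration by parts is standard in the study of degrees of freedom (Meyer and Woodroofe, 2000). Lemma C.1 is the usual union bound from subset selection. The translation in Lemma C.4 and the random polytope in Theorem 3.2(i) follow Nazarov (2003).

## C Proofs

### C.1 Discussion of assumptions

**Independence** is inherited from Menet et al. (2026). It implies that an action chosen without access to $r_{hid}$ has expected reward $\mathbb E\,r_{obs}(x)$.

**Gaussianity** cannot be replaced by boundedness in the upper bounds of Theorem 3.2. Take $r_{obs}=(1-\delta,0,0)$ and $r_{hid}=(0,\zeta,-\zeta)$, with $0<\delta<1$ and a uniform random sign $\zeta$. Then $\Delta_*=\delta$, whereas $\Delta_M=1$ for every $M$.

### C.2 Proof sketches

**Theorem 3.4.** The event $\{S\le1\}$ is a polyhedron defined by $N$ inequalities. We project a Gaussian point onto it and show that the face it lands on has codimension at most about $e^k$. Moving the point most of the way to its projection compresses volume only in that many directions.

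**Theorem 3.2.** If actions with low observable reward are often optimal, they contribute to $\Delta_*$. Theorem 3.4 quantifies this when "often" means with probability $1-M^{-1/2}$. Decoy instances give the converse.

**Theorem 4.2.** The rewards imagined by the sampler in $M$ consecutive rounds have a stochastically larger maximum than $M$ converged samples. In some block of rounds, imagined and true rewards are close.

### C.3 Main results

Let $G$ be a standard Gaussian vector in $\mathbb R^D$, with law $\gamma$. Write $Y_i=\langle v_i,G\rangle$ and view $S$ as the convex function

$$S(g)=\max\{0,\langle v_1,g\rangle,\dots,\langle v_N,g\rangle\}.$$

Let $K=\{S\le1\}$. Let $P_\lambda g$ be the point of $\lambda K$ nearest to $g$, and put $z=g-P_\lambda g$.

For a face $F$ of $K$, including $K$ itself, let $C_F$ be the set of points whose projection onto $K$ lies in the relative interior of $F$. These finitely many convex sets partition $\mathbb R^D$. If $g/\lambda\in C_F$, let $j$ be the codimension of $F$, and let $\Pi$ be the orthogonal projector onto the space normal to $F$. This space is spanned by $j$ of the $v_i$. We have

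$$z=\Pi g-w,\qquad b:=\langle z,P_\lambda g\rangle=\langle z,w\rangle\ge0, \tag{1}$$

where $w=\Pi P_\lambda g$ is $\lambda$ times a vector depending only on $F$. The inequality holds because $0\in\lambda K$. For fixed $\lambda$, the map $g\mapsto z$ is Lipschitz, with Jacobian matrix $\Pi$ almost everywhere.

**Proof of Proposition 2.1.** The first claim follows from independence. For the second, condition on $\mathcal H_n$. Let $a,a'$ be independent posterior copies of $r_{obs}$, and let $h$ be an independent copy of $r_{hid}$. Put $x=\arg\max(a+h)$ and $x'=\arg\max(a'+h)$.

Adding the two optimality inequalities gives $a(x)+a'(x')\ge a(x')+a'(x)$. By symmetry, $\mathbb E\,a(x)\ge\mathbb E\,a(x')$. These are the expected rewards of $x^*_{obs}$ and $x_n$. ∎

**Proof of Theorem 3.4.** Put $S'=(1+1/\ell)S$ and $\mu'=(1+1/\ell)\mu$. Then $\mathbb E\max\{1,S'\}\le\mu'$ and $\ell(1-\mu'^{-2})\le k+2$. Define $P$, $z$ and $j$ for the polyhedron $\{S'\le1\}$ at $\lambda=1$. Lemma C.2 gives

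$$\mathbb E\log(1+j)\le\kappa:=k+C\log(k+2).$$

Let $p=1/(2\kappa+2)$. By two applications of Markov's inequality, the set

$$B=\{\log(1+j)\le\kappa+1\}\cap\{S'\le1+(\mu'-1)/p\}$$

has measure at least $2p-p=p$.

Let $\eta=p/(\ell(\mu'-1))$. Since $1\le\ell(\mu'-1)\le2\mu(k+2)$, we have $p/(2\mu(k+2))\le\eta<1$. The map $\Psi(g)=Pg+\eta z$ has four properties.

- It is injective, since $P\Psi(g)=Pg$ and $\Psi(g)-P\Psi(g)=\eta z$.
- On each $C_F$ it is affine, with determinant $\eta^{j}$.
- It satisfies $|\Psi(g)|\le|g|$, because $b\ge0$.
- For $g\in B$, convexity gives $S'(\Psi(g))\le1+\eta(\mu'-1)/p=1+1/\ell$. That is, $S(\Psi(g))\le1$.

A change of variables yields $\mathbb P[S\le1]\ge\gamma(\Psi(B))\ge p\,\eta^{\exp(\kappa+1)}$. Hence

$$-\log\mathbb P[S\le1]\le\log\frac1p+e^{\kappa+1}\log\frac{2\mu(k+2)}{p},$$

which is the stated bound.

For sharpness, take independent normals of variance $u^{-2}$ with $u=(t+1/t)/\mu$, and apply Lemma C.5 with $n=N$. It gives $\mathbb E\max\{1,S\}\le\mu$ and $\mathbb P[S\le1]\le\exp(-N^{1-\mu^{-2}+o(1)})$. ∎

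**Proof of Theorem 3.2, upper bounds.** Both $\Delta_M$ and $\Delta_*$ are averages over $r_{obs}$, so we may fix $r_{obs}=a$. Write $h=r_{hid}$, $x_0=\arg\max a$, and $\operatorname{gap}(x)=a(x_0)-a(x)$.

*Step 1: reduction to a Gaussian maximum.* For $u>0$, form $S$ from the variables

$$Y_x=\frac{h(x)-h(x_0)}{\operatorname{gap}(x)}\qquad\text{with }\operatorname{gap}(x)>u,$$

padding with zeros if necessary. Then

$$\Delta_*=\mathbb E\max_x\{h(x)-h(x_0)-\operatorname{gap}(x)\}\ge u\,\mathbb E(S-1)_+ .$$

If $\operatorname{gap}(x^*)>u$, then $S\ge1$. Also $\mathbb P[S=1]=0$. In particular, $\Delta_*=0$ forces $\operatorname{gap}(x^*)=0$ almost surely, and hence $\Delta_M=0$.

Otherwise take $u=s\Delta_*$ and let $q(s)=\mathbb P[\operatorname{gap}(x^*)>s\Delta_*]$. Since $\Delta_M=\Delta_*+\mathbb E\min_i\operatorname{gap}(x^{(i)})$, we obtain

$$\frac{\Delta_M}{\Delta_*}=1+\int_0^\infty q(s)^M\,ds,\qquad q(s)\le\mathbb P[S>1],\qquad\mathbb E(S-1)_+\le\frac1s. \tag{2}$$

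Let $A=\min\{\log N,\sqrt D\}$. Lemma C.4 gives $q(s)\le\min\{1,(CA/s)^{2/3}\}$, so $\int_0^\infty q^2\le CA$. This proves the upper bound in (i) for $2\le M\le M_0$, where $M_0$ is any universal constant.

Since $q$ is nonincreasing, for $M\ge4$ we also have

$$q(s_0)\le1-M^{-1/2}\quad\Longrightarrow\quad\frac{\Delta_M}{\Delta_*}\le1+s_0+CAe^{-\sqrt M/2}. \tag{3}$$

*Step 2: part (i) for $M>M_0$.* The last term of (3) is within the claimed bound. It therefore suffices to verify the premise of (3) for two choices of $s_0$.

First take $s_0=1+4\ell/\log\log M$ and $\mu=1+1/s_0\le2$. Then $k\le2\ell/s_0\le\frac12\log\log M$. For large $M_0$, Theorem 3.4 gives $\mathbb P[S\le1]\ge M^{-1/2}$. Note that $\ell\le C\log N$.

Next take $s_0=20+9\sqrt{D/\log M}$. Markov's inequality gives $\mathbb P[S\le1+2/s_0]\ge1/2$. For $M\ge64$, Lemma C.3 with $\lambda=(1+2/s_0)^{-1}$ gives

$$\mathbb P[S\le1]\ge2^{-3/2}e^{-20D/s_0^2}\ge M^{-1/2}.$$

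*Step 3: part (ii).* Put $\rho_\theta=1/(1-\sqrt{1-\theta})$ and $f(y)=(2y-1)/y^2$, so that $f(\rho_\theta)=\theta$. Fix $\delta>0$. Choose $1+s_0=(1+\delta)\rho_\theta$ and $\mu=1+1/s_0\le1+1/\delta$. Then

$$1-\mu^{-2}=f((1+\delta)\rho_\theta)\le\frac{1+2\delta}{(1+\delta)^2}\,\theta .$$

The fraction is smaller than one, and $\ell\theta\le(1+o(1))\log\log M$. Theorem 3.4 therefore gives the premise of (3) for large $N$ and $M$. The last term of (3) is $o(\rho_\theta)$, because $\rho_\theta\ge1/\theta\ge\log N/\log\log M$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 3.2, lower bounds.** Take an action $x_0$ with $r_{obs}=1$ and $r_{hid}=0$. Add $n=N-1$ decoys with $r_{obs}=0$ and hidden rewards $Y_1,\dots,Y_n$. For this instance,

$$\Delta_*=\mathbb E(S-1)_+,\qquad\Delta_M=\Delta_*+\mathbb P[S>1]^M. \tag{4}$$

Let $\xi_i$, $\xi$ and $t$ be as in Lemma C.5. Recall that $\rho\ge1$ always holds.

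*Part (iii).* Use a single decoy $Y_1=\xi_1/u$. Since $\mathbb E(\xi_1-u)_+\le\mathbb P[\xi_1>u]/u$, we get $\Delta_1/\Delta_*\ge1+u^2$. Let $u\to\infty$.

*Part (ii).* Let $\theta'=2\log(2\log M)/t^2$. If $\theta'\ge1$, then $\theta\ge1-o(1)$ and $\rho\ge1$ suffices. Otherwise $\theta'=(1+o(1))\theta$, and we set $u=t\sqrt{1-\theta'}$ and $Y_i=\xi_i/u$. Lemma C.5 gives $\mathbb P[S\le1]\le M^{-2}$, so

$$\frac{\Delta_M}{\Delta_*}\ge1+\frac{(1-1/M)\,u}{t-u+1/t}.$$

Since $t(t-u)\ge\log(2\log M)\to\infty$, the right side is

$$(1-o(1))\frac{t}{t-u}=(1-o(1))\rho_{\theta'}.$$

Finally, $\rho_{\theta'}=(1+o(1))\rho_\theta$, because $\rho_\theta=(1+\sqrt{1-\theta})/\theta$.

*Part (i).* Let

$$\varepsilon=\max\left\{\frac{\log\log(16M)}{\log N},\sqrt{\frac{\log M}{D}}\right\}.$$

We may assume that $\varepsilon$ is below a small universal constant, since otherwise $\rho\ge1$ suffices. Put

$$u=\sqrt{t^2-2\log\log(16M)},\qquad R=\mathbb E|G|-\sqrt{2\log(16M)}.$$

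Then $t^2\ge\log N$, $u\ge t/2$ and $R\ge\sqrt D/2$.

Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_n\in\mathbb R^D$, and set $Y_i=\langle\zeta_i,G\rangle/(uR)$. Jointly over $\zeta$ and $G$, the maximum of the $Y_i$ is distributed as $(\xi/u)(|G|/R)$, with independent factors. Lemma C.5, Gaussian concentration and $\operatorname{Var}|G|\le1$ give

$$\mathbb P[S\le1]\le\mathbb P[\xi\le u]+\mathbb P[|G|\le R]\le\frac1{8M},$$

$$\mathbb E\max\{1,S\}\le\left(1+\frac{t-u+1/t}{u}\right)\left(1+\frac{\sqrt{2\log(16M)}+1}{R}\right)\le1+C\varepsilon .$$

By Markov's inequality, some fixed $\zeta$ satisfies both $\mathbb P[S\le1]\le3/(8M)$ and $\mathbb E(S-1)_+\le3C\varepsilon$. This defines an $(N,D)$-instance, and (4) gives $\Delta_M/\Delta_*\ge1+5/(24C\varepsilon)$. ∎

**Proof of Corollary 3.3.** The ratio is nonincreasing in $M$. Apply Theorem 3.2(ii) to $M=\lceil\exp(N^\theta)\rceil$, with fixed $\theta$ on either side of $(2c-1)/c^2$. ∎

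**Proof of Theorem 4.1.** We may assume $c>0$. Since $\Delta_T$ and $\Delta_*$ are averages over $r_{obs}$, some deterministic $r_{obs}$ has $\Delta_T>c\Delta_*$. Step 1 above shows that $\Delta_*>0$ for it.

On this instance, histories carry no information. All generator calls are therefore independent draws from the law of $x^*$. The submitted action is independent of $r_{hid}$, and its observable reward is at most the best of $T$ such draws. Its regret is thus at least $\Delta_T$. ∎

*Black-box agents.* Let $T\to\infty$ with $T=o(N)$, and use the instance from the lower bound in part (ii) with $M=T$. Give $x_0$ a uniformly random label that is known to the generator but not to the agent. With probability at least $1-1/T$, all generator calls return decoys. On that event, until $x_0$ is executed, its label is uniform over at least $N-2T$ unseen labels.

An agent with $T$ executions therefore submits $x_0$ with probability at most $1/T+(T+1)/(N-2T)=o(1)$. Its regret, averaged over labels, is at least $\Delta_*+1-o(1)\ge(1-o(1))\rho(N,T)\Delta_*$.

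**Proof of Theorem 4.2.** Realize round $n$ by drawing a fresh posterior copy $(a_n,h_n)$ of $(r_{obs},r_{hid})$ and playing $x_n=\arg\max(a_n+h_n)$. Let $V_n=a_n(x_n)$. Let $\mathcal F_n$ be generated by $\mathcal H_n$ and all earlier copies. The posterior given $\mathcal F_n$ equals the posterior given $\mathcal H_n$.

Fix $u\in\mathbb R$ and put $\psi=\mathbb P[r_{obs}(x^*)\le u\mid r_{obs}]$. Given $\mathcal F_n$, the event $\{V_n\le u\}$ is independent of $r_{obs}$ and has probability $\mathbb E[\psi\mid\mathcal F_n]$. For integers $i\ge0$, Chebyshev's association inequality gives

$$\mathbb E[\mathbf 1_{V_n\le u}\,\psi^i\mid\mathcal F_n]=\mathbb E[\psi\mid\mathcal F_n]\,\mathbb E[\psi^i\mid\mathcal F_n]\le\mathbb E[\psi^{i+1}\mid\mathcal F_n].$$

Apply this backwards through a fixed block $I$ of $M$ consecutive rounds. The result is $\mathbb P[\max_{n\in I}V_n\le u]\le\mathbb E\psi^M$. The right side is the distribution function of $\max_i r_{obs}(x^{(i)})$, so

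$$\mathbb E\max_{n\in I}V_n\ge\mathbb E\max_x r(x)-\Delta_M.$$

There are at least $T/(2M)$ disjoint blocks, so we can choose $I$ with $\mathbb E\sum_{n\in I}\sigma_n^2(x_n)\le2M\Gamma_T/T$. With the convention $0/0=0$, let

$$\Xi=\max_{n\in I,\,x}\frac{|a_n(x)-r_{obs}(x)|}{\sigma_n(x)}.$$

Each normalized difference is $\sqrt2$-subgaussian. Hence $\mathbb P[\Xi^2>y]\le2NMe^{-y/4}$ and $\mathbb E\,\Xi^2\le4\log(2eNM)$. Finally,

$$r_{obs}(\hat x_T)\ge\max_{n\in I}V_n-\Xi\Big(\sum_{n\in I}\sigma_n^2(x_n)\Big)^{1/2}.$$

Take expectations and apply Cauchy–Schwarz. ∎

**Proof of Proposition 4.3.** Fix $r_{obs}=a$ and use the notation of Step 1. Let $x=\arg\max(a+\lambda h)$. Optimality gives $\operatorname{gap}(x)\le\lambda(h(x)-h(x_0))$. Also,

$$\mathbb E[h(x)-h(x_0)]\le\Delta_*+\mathbb E\operatorname{gap}(x).$$

Together these give $\mathbb E\operatorname{gap}(x)\le\lambda\Delta_*/(1-\lambda)$. An independent draw from the law of $x$ has regret $\Delta_*+\mathbb E\operatorname{gap}(x)$. ∎

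### C.4 Lemmas

**Lemma C.1 (Projections on faces).** *There is a random variable $Z\ge0$ with $\mathbb EZ^2\le1$ such that, simultaneously for all $\lambda>0$,*

$$|\Pi G|^2\le2j(\ell-\log j)+Z\le2\ell j+Z,$$

*where $0\log0=0$.*

*Proof.* Let $Z$ be the positive part of $\max_F\{|\Pi_FG|^2-2j_F(\ell-\log j_F)\}$. At most $(eN/i)^i$ of the projectors have rank $i\ge1$. Put $\tau=1-1/\ell\ge6/7$. Then

$$\mathbb Ee^{\tau\chi_i^2/2}=\ell^{i/2},\qquad\tau(\ell-\log i)\ge\ell-\log i-1.$$

Since $\sqrt\ell\le4\log N$, it follows that

$$\mathbb Ee^{\tau Z/2}-1\le\sum_{i\ge1}\big(e^2N\sqrt\ell\,e^{-\ell}\big)^i\le\sum_{i\ge1}(4e^{-5})^i\le\frac1{36}.$$

The left side is at least $\tau^2\,\mathbb EZ^2/8$. ∎

**Lemma C.2 (The nearest face has small codimension).** *Suppose $\mu>1$ and $\mathbb E\max\{1,S\}\le\mu$. Let $k=\ell(1-\mu^{-2})$. At $\lambda=1$,*

$$\mathbb E\log(1+j)\le k+C\log(k+2).$$

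*Proof.* Write $\partial=-\lambda\,d/d\lambda$. For fixed $g$, the vector $z$ is continuous and piecewise affine in $\lambda$, with finitely many pieces. It vanishes for $\lambda\ge S(g)$. The function $b=\langle z,g-z\rangle$ is also continuous. On each piece, (1) gives

$$\partial z=w,\qquad\partial|z|^2=2b,\qquad\partial b=|w|^2-b\le|\Pi g|^2, \tag{5}$$

where we used $|\Pi g|^2=|z|^2+2b+|w|^2$. We will use Gaussian integration by parts: $\mathbb E\operatorname{div}f(G)=\mathbb E\langle G,f(G)\rangle$ for Lipschitz vector fields $f$. Put $\varepsilon=\mu-1$.

*Case 1: $\varepsilon\le\ell^{-1/2}$.* Let $k_0=2\ell\varepsilon$. Since $1-\mu^{-2}\ge2\varepsilon-3\varepsilon^2$, we have $k_0\le k+3$. Define

$$y=\partial\log(1+|z|^2/\varepsilon)=\frac{2b}{\varepsilon+|z|^2}\ge0 .$$

By (5) and Lemma C.1,

$$\partial y+y^2=\frac{2\,\partial b}{\varepsilon+|z|^2}\le\frac{4\ell j}{\varepsilon+|z|^2}+\frac{2Z}{\varepsilon}. \tag{6}$$

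Integrate by parts with $f=2z/(\varepsilon+|z|^2)$, using $\langle g,z\rangle=b+|z|^2$. This gives

$$\mathbb E\frac{2j}{\varepsilon+|z|^2}=\mathbb E\left[y+\frac{2|z|^2}{\varepsilon+|z|^2}+\frac{4|z|^2}{(\varepsilon+|z|^2)^2}\right]\le\mathbb Ey+\frac3\varepsilon\,\mathbb P[S>\lambda]. \tag{7}$$

Let $\nu$ be the measure $\mathbf 1\{1<\lambda<S(g)\}\,\gamma(dg)\,d\lambda/\lambda$. Its mass is $\mathbb E\log_+S\le\varepsilon$. Use the subscript 1 for values at $\lambda=1$. The fundamental theorem of calculus gives

$$U:=\mathbb E\log(1+|z_1|^2/\varepsilon)=\int y\,d\nu,\qquad\mathbb Ey_1=\int\partial y\,d\nu .$$

Here $U$ is finite because $|z|\le|g|$. We have three estimates:

$$\int y^2\,d\nu\ge\frac{U^2}\varepsilon,\qquad\int\frac{2j}{\varepsilon+|z|^2}\,d\nu\le U+3,\qquad\int Z\,d\nu=\mathbb E[Z\log_+S]\le\sqrt\varepsilon .$$

The first is Cauchy–Schwarz, and the second follows by integrating (7). The third uses Cauchy–Schwarz and $\log^2s\le s-1$ for $s\ge1$. Integrating (6) against $\nu$ and multiplying by $\varepsilon$ gives

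$$\varepsilon\,\mathbb Ey_1+U^2\le k_0(U+3)+2.$$

Hence $U\le k_0+3$ and $\varepsilon\,\mathbb Ey_1\le k_0^2/4+3k_0+2$. By (7) at $\lambda=1$,

$$\mathbb E\frac{1+j_1}{1+|z_1|^2/\varepsilon}\le1+\frac{\varepsilon\,\mathbb Ey_1+3}2\le(k_0+3)^2.$$

Jensen's inequality now yields $\mathbb E\log(1+j_1)\le U+2\log(k_0+3)$, as required.

*Case 2: $\varepsilon>\ell^{-1/2}$.* Here $k\ge\sqrt\ell/2$, so an additive loss of $C\log\ell$ is acceptable. Let $J(\lambda)=\mathbb Ej$. Integration by parts gives $J=\mathbb E\langle G,z\rangle$, so $J$ is locally Lipschitz. By (5), Lemma C.1 and Jensen's inequality, for almost every $\lambda$,

$$\partial J=\mathbb E\langle G,w\rangle=\mathbb E|\Pi G|^2-J\le2J(\ell-\log J)+1-J.$$

Thus the positive function $\phi=\ell-\log\max\{1,J\}$ satisfies $\lambda\phi'\le2\phi$ almost everywhere. It follows that $\phi(\lambda)/\lambda^2$ is nonincreasing. For $\Lambda=(1+1/\ell)\mu$, we obtain

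$$\log\max\{1,J(1)\}\le\ell(1-\Lambda^{-2})+\log\max\{1,J(\Lambda)\}. \tag{8}$$

The first term on the right is at most $k+2$.

To bound the second, work at $\lambda=\Lambda$. Markov's inequality gives $\mathbb P[S>\Lambda]\le\ell/(\ell+1)$. The distance $|z|$ is 1-Lipschitz, so the Gaussian Poincaré inequality and Cauchy–Schwarz give

$$\mathbb E|z|^2\le1+(\mathbb E|z|)^2\le1+\mathbb P[S>\Lambda]\,\mathbb E|z|^2.$$

Therefore $\mathbb E|z|^2\le\ell+1$. Next,

$$J(\Lambda)^2=(\mathbb E\langle\Pi G,z\rangle)^2\le(2\ell J(\Lambda)+1)(\ell+1),$$

so $\max\{1,J(\Lambda)\}\le(2\ell+1)(\ell+1)$. Combine this with (8) and $\mathbb E\log(1+j_1)\le\log(1+J(1))$. ∎

**Lemma C.3 (Dilation in dimension $D$).** *For every Borel set $B\subseteq\mathbb R^D$ and $|\lambda-1|\le1/10$,*

$$\gamma(\lambda B)\ge\gamma(B)^{3/2}e^{-5D(\lambda-1)^2}.$$

*Proof.* We have $\gamma(\lambda B)=\int_Bf\,d\gamma$ with $f(g)=\lambda^De^{-(\lambda^2-1)|g|^2/2}$. Hölder's inequality gives

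$$\gamma(B)^{3/2}\le\gamma(\lambda B)\Big(\int f^{-2}d\gamma\Big)^{1/2}=\gamma(\lambda B)\big(\lambda^4(3-2\lambda^2)\big)^{-D/4}.$$

In the stated range,

$$\lambda^4(3-2\lambda^2)=1-(\lambda^2-1)^2(1+2\lambda^2)\ge1-16(\lambda-1)^2\ge e^{-20(\lambda-1)^2}.\qquad∎$$

**Lemma C.4 (Exceedances overshoot).** *With $Q=\mathbb P[S>1]$,*

$$Q^{3/2}\le C\min\{\log N,\sqrt D\}\,\mathbb E(S-1)_+.$$

*Proof.* For the bound with $\sqrt D$, apply Lemma C.3 to $B=\{S>1\}$ and $\lambda=1+1/(10\sqrt D)$. Then use $\mathbb E(S-1)_+\ge(\lambda-1)\mathbb P[S>\lambda]$.

For the other bound, assume $Q>0$ and discard any zero vectors $v_i$. Put $d_i=1/|v_i|$, $e_i=d_iv_i$, and $W=\max_i\langle e_i,G\rangle^2$. Partition $\{S>1\}$ into sets $E_i$ according to the first index that maximizes $\langle e_i,g\rangle-d_i$.

For $0<\delta\le1$, translation by $\delta d_ie_i$ maps $E_i$ into $E_i\cap\{S>1+\delta\}$. On $E_i$ we have $d_i<\langle e_i,G\rangle\le\sqrt W$. Hence

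$$\mathbb P[S>1+\delta]\ge\sum_i\mathbb E\left[\mathbf 1_{E_i}e^{-\delta d_i\langle e_i,G\rangle-\delta^2d_i^2/2}\right]\ge\mathbb E\left[\mathbf 1_{S>1}e^{-3\delta W/2}\right].$$

Since $\mathbb Ee^{W/4}\le\sqrt2N$, Jensen's inequality gives $\mathbb E[W\mid S>1]\le m:=4\log(\sqrt2N/Q)$. Taking $\delta=1/m$ and applying Jensen's inequality again gives $\mathbb E(S-1)_+\ge e^{-3/2}Q/m$. Finally, $m\le CQ^{-1/2}\log N$. ∎

**Lemma C.5 (Independent maxima).** *Let $\xi=\max_{i\le n}\xi_i$ for $n\ge3$ independent standard normals. Define $t$ by $n\,\mathbb P[\xi_1>t]=1$. Then $t^2=(2+o(1))\log n$, and for $0<u<t$,*

$$\mathbb P[\xi\le u]\le\exp\big(-e^{(t^2-u^2)/2}\big),\qquad\mathbb E(\xi-u)_+\le t-u+1/t .$$

*Proof.* The asymptotics of $t$ follow from the standard normal tail estimate. The function $e^{u^2/2}\mathbb P[\xi_1>u]$ is decreasing, so $n\,\mathbb P[\xi_1>u]\ge e^{(t^2-u^2)/2}$. This gives the first bound. For the second, use

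$$\mathbb E(\xi-u)_+\le t-u+n\,\mathbb E(\xi_1-t)_+,\qquad\mathbb E(\xi_1-t)_+\le\mathbb P[\xi_1>t]/t.\qquad∎$$
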